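# ResEx: The Limits of Server-Side Acceleration for Straggler-Tolerant Local SGD on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the straggler-tolerant local SGD scheme STSyn, a round ends when $K$ of $M$ workers have completed $U$ local updates, so the uploaded models result from unequal numbers of updates. We determine how much any server can gain from this on convex quadratics, with exponential update times, reported update counts and exact arithmetic. Let $2\le U\le M\le e^U$, let $L$ be the smoothness constant, and let $\Delta$ be the initial gap. With identical data, exact gradients and stepsize $1/L$, the minimax squared gradient norm after $J\ge3$ rounds is
$$\Theta\Big(\frac{L\Delta}{U^{3/2}\sqrt{\log M}\,J^3}+\frac{L\Delta}{U^2J^2}\Big),$$
whereas with equal counts it is $\Theta(L\Delta/(UJ^2))$. Stragglers thus create a phase of cubic convergence and improve the best possible error by a factor of order up to $U$. For a tuned stepsize of at most $1/(LU)$, we allow gradient noise and heterogeneous data, and find the minimax rate up to an exponentially small heterogeneity term. Its optimization term has a $J^{-4}$ phase. We also obtain the exact asymptotic constant of the noise-free rate. The gain requires high precision: adversarial relative errors of size $\delta$ in the uploads limit it to $\mathcal O(\log(U/\delta))$.

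**Index Terms.** Local SGD, stragglers, minimax lower bounds, server acceleration, Müntz polynomials.

## I. Introduction

Large models are commonly trained by stochastic gradient descent (SGD) on many workers coordinated by a parameter server (PS). Since communication is expensive, each worker performs several local updates between synchronizations, as in FedAvg [2] and periodic-averaging SGD (PASGD) [3]. If all workers must perform the same number of updates, the slowest one sets the pace.

Zhu, Zhang and Wang [1] address this with STSyn. All workers compute until $K$ of them have finished $U$ updates, and the PS then averages the models of those that finished at least one. The authors state a nonconvex convergence bound whose optimization term is at best of order $L\Delta/J$. They also argue from experiments that the updates of both fast and slow workers are useful. We ask how useful these updates can be if the workers are kept and averaging is replaced by the best possible server.

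**Aggregating Unequal Local Work:** FedNova [4] normalizes each update by its number of steps, and HEW-Local SGD [5] optimizes nonnegative weights through a one-round bound. Both treat unequal counts as an imbalance to be corrected.

**Acceleration at the Server:** On quadratics, a fixed number of local steps amounts to a gradient step on a surrogate loss, to which server momentum applies [6], [8]. For smooth convex losses, Khaled et al. [7] obtain an optimization term of order $1/(UJ^2)$ in function value, which is accelerated in $J$ but not in $U$. On quadratics, the order $1/(UJ)^2$ is attainable if the workers themselves run an accelerated method [9]. Extrapolating a complete gradient descent trajectory also gives acceleration [10], but a PS sees only the last model of each worker. We know of no earlier minimax analysis of servers that receive last models with unequal counts.

**Lower Bounds and Polynomial Tools:** Lower bounds for quadratics go back to Nemirovsky [11]. Random rotations extend such bounds to randomized matrix–vector algorithms [12]–[14], and we adapt that idea. In those works the degree of a polynomial governs the complexity. Here it is governed by a sparse set of exponents, in the spirit of Newman's inequality for Müntz polynomials [16]. We also use the classical comparison principle for such polynomials [17], [18], and the baby-step giant-step evaluation of Paterson and Stockmeyer [15].

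### A. Our Contributions

Our results concern convex quadratics. These belong to the class studied in [1], so the lower bounds apply to that whole class. The upper bounds are for quadratics in exact arithmetic only.

- First, for identical data, exact gradients and $2\le U\le M\le e^U$, we find the minimax rate for every $K$, every $J\ge3$ and every stepsize up to $1/L$. It is attained by a new server rule, residue extrapolation (ResEx), and can be polynomially better than that of *every* server with equal counts.
- Second, for the same $M$ and $U$ and a tuned stepsize of at most $1/(LU)$, a range containing that of [1], we treat noise and heterogeneity. The bounds match up to constants and an exponentially small term.
- Finally, for all $M,U\ge2$, we give the exact asymptotic constant in the noise-free homogeneous case, and a lower bound for inexact uploads.

Section II sets up the problem and Section III develops ResEx. Section IV states the results, Section V gives an example, and Section VI concludes. The proofs are in the appendices.

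**Notations:** Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$.

## II. Problem Formulation

### A. System Model

Fix $M,U\ge2$ and $1\le K\le M$. The objective is $F=\frac1M\sum_mF_m$. In round $j=0,\dots,J-1$, the PS broadcasts $\mathbf w^j$. Each worker $m$ runs SGD on $F_m$ from $\mathbf w^j$, with batch size $B$ and a stepsize $\alpha\in(0,1/L]$ that is the same for all workers and rounds.

The update times are i.i.d. exponential and independent of everything else. We scale their mean to one. A round ends when the $K$th worker completes its $U$th update. Let $U_m^j$ be the number of updates that worker $m$ has completed, which we call its *count*. Each worker with a positive count uploads its last model and its count. The reported count is our only addition to the protocol of [1]. The worker that closes the round always has count exactly $U$.

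**Assumption 1** (Gradient Noise). *Samples are drawn independently. At every point, a sample gradient is unbiased and has variance at most $\sigma_L^2$.*

**Assumption 2** (Quadratic Losses). *In some finite dimension,*
$$F_m(\mathbf w)=\tfrac12\mathbf w^\top\mathbf H\mathbf w-\mathbf b_m^\top\mathbf w,\qquad 0\prec\mathbf H\preceq L\mathbf I.$$
*With $\mathbf b=\frac1M\sum_m\mathbf b_m$, we have $\|\mathbf b_m-\mathbf b\|\le\sigma_G$ and $F(\mathbf 0)-\min F\le\Delta$.*

For quadratics, a common Hessian is forced by the uniform bound on $\|\nabla F_m-\nabla F\|$ assumed in [1]. We call the case $\sigma_L=\sigma_G=0$ *noise-free*.

### B. Preliminaries

**Local Updates as Matrix Powers.** Put $\mathbf A=\mathbf I-\alpha\mathbf H$ and $\mathbf w^*=\mathbf H^{-1}\mathbf b$. Then $\mathbf b^\top\mathbf H^{-1}\mathbf b\le2\Delta$ and $\|\mathbf b\|^2\le2L\Delta$. A noise-free upload with count $N$ equals
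$$\mathbf w^*+\mathbf A^N(\mathbf w^j-\mathbf w^*).\tag{1}$$

**Chebyshev Polynomials.** Define the polynomial $Q_n$ of degree $n$ by
$$Q_n(\sin^2\theta)=\frac{\sin((2n+1)\theta)}{(2n+1)\sin\theta}.$$
Then $Q_n(0)=1$, and on $[0,1]$,
$$|Q_n(x)|\le1,\qquad xQ_n(x)^2\le(2n+1)^{-2}.\tag{2}$$
Conversely, every polynomial $Q$ of degree at most $n$ with $Q(0)=1$ satisfies
$$\max_{[0,1]}xQ(x)^2\ge(2n+1)^{-2}.\tag{3}$$
This is Bernstein's inequality $|f'(0)|\le(\deg f)\max_{[-1,1]}|f|$, applied to $f(u)=uQ(u^2)$.

### C. Performance Metrics

A *server rule* chooses each broadcast, and the output $\mathbf w^J$, as an arbitrary measurable function of the past uploads and its own randomness. It may know all the scalar parameters above. The minimax error is
$$\mathcal R_J(\alpha)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\mathbf w^J)\|^2.$$
A rule may output a random broadcast, so lower bounds also cover the average squared gradient norm used in [1].

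We write $\mathcal R_J^{\rm eq}(\alpha)$ for the same quantity when all counts equal $U$, as in PASGD. A round of STSyn takes no more time and no more model transfers than a round of PASGD, so we compare numbers of rounds.

Theorems 1 and 2 assume
$$2\le U\le M\le e^U,\qquad J\ge3,\tag{4}$$
which covers the main experiment of [1], where $M=20$ and $U=10$. We set
$$D=\sqrt{U\log M},\qquad \rho=\min\{DJ,\,U\},\qquad \nu=\mathbb E\max_mU_m^j.$$
Under (4), $1\le D\le U$.

## III. Residue Extrapolation (ResEx)

Suppose for now that the PS has a *power oracle*: in one round it submits $\mathbf v$ and receives $\mathbf A^N\mathbf v$ for each positive count $N$. With equal counts, $J$ rounds reach only the exponents $0,U,\dots,JU$.

ResEx first uses unequal counts to collect exponents in many residue classes modulo $U$. It then uses the closing worker to run Horner's scheme in $\mathbf A^U$. Each Horner round adds one exponent to *every* collected class. The number of usable exponents can therefore grow quadratically in the number of rounds.

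---

**Algorithm 1: ResEx**

**Input:** a vector $\mathbf v$; $k=\lfloor J/3\rfloor$ and $n=\min\{k,\lceil U/D\rceil\}$.

1. Store $\mathbf v$ with exponent $0$ and offset $0$.
2. *Collection.* Repeat for $n$ rounds:
   - By a fair coin, select a stored vector of largest or of smallest offset. Let $s$ be its exponent and $o$ its offset, and submit it.
   - For each positive count $N$ with $|N-U|\le48D$, store $\mathbf A^{s+N}\mathbf v$ with exponent $s+N$ and offset $o+N-U$.
3. Let $\mathcal X$ contain one stored exponent from each residue class modulo $U$ that occurs. Set $\hat\rho=|\mathcal X|$ and $\hat\Lambda=\{s+iU:s\in\mathcal X,\ 0\le i\le k\}$.
4. Choose $P(z)=\sum_{s,i}c_{s,i}z^{s+iU}$ as a function of $\hat\Lambda$. Set $\mathbf y_i=\sum_sc_{s,i}\mathbf A^s\mathbf v$ and $\mathbf y=\mathbf y_k$.
5. *Horner phase.* For $i=k-1,\dots,0$, use one round to set $\mathbf y\leftarrow\mathbf A^U\mathbf y+\mathbf y_i$.

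**Output:** $\mathbf y=P(\mathbf A)\mathbf v$.

---

In the noise-free case, the PS runs Algorithm 1 on the unknown vector $\mathbf v=-\mathbf w^*$. It represents each vector as $\mathbf x-t\mathbf w^*$ with $(\mathbf x,t)$ known, and submits it by broadcasting $\mathbf x$.

During collection $t=1$, and (1) is exactly the required oracle. The first round also reveals $\mathbf x_U=(\mathbf I-\mathbf A^U)\mathbf w^*$. In the Horner phase, if $\mathbf x'$ is the upload of the closing worker, then
$$\mathbf A^U(\mathbf x-t\mathbf w^*)=\big[\mathbf x'-(1-t)\mathbf x_U\big]-t\mathbf w^*.$$
If $P(1)=1$, the final pair has $t=1$, and the PS outputs its first component. This gives
$$\|\nabla F(\mathbf w^J)\|^2=\|P(\mathbf A)\mathbf b\|^2\le2\Delta\sup_{0<h<L}hP(1-\alpha h)^2.\tag{5}$$
We choose $P$ to minimize the right side. Appendix E adapts the scheme to noise and heterogeneity.

## IV. Performance Analysis

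### A. Spread of the Counts and Number of Residues

**Lemma 1:** *Assume (4), and let $W^j=\max_m|U_m^j-U|$. Then*
$$\mathbb EW^j\le CD,\qquad \mathbb Ee^{-U_m^j}\le e^{-cU},\qquad \mathbb E\hat\rho^{-2}\le C\rho^{-2}.$$

*Proof.* See Appendix A.

### B. The Value of a Set of Exponents

For a finite nonempty $\Lambda\subset[0,\infty)$, let $\Pi(\Lambda)=\operatorname{span}\{z^\lambda:\lambda\in\Lambda\}$ and
$$\mathcal E(\Lambda)=\min_{P\in\Pi(\Lambda),\,P(1)=1}\ \sup_{0<h<L}hP(1-\alpha h)^2.$$

**Lemma 2:** *The minimum is attained. For a positive integer $r$:*

*(a) If $|\Lambda|\le r$ and $\max\Lambda\le rg$ with $g\ge1$, then $\mathcal E(\Lambda)\ge L/[(1+\alpha Lg)(4r+1)^2]$.*

*(b) If $\Lambda$ has $r$ elements that are at least $S>0$, then $\mathcal E(\Lambda)\le1/(\alpha Sr)$.*

*(c) If $|\Lambda|=r$ and $\alpha L\le1/2$, then $\mathcal E(\Lambda)\le2L/r^2$.*

*Proof.* See Appendix B.

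The same quantity limits all servers, including nonlinear and randomized ones.

**Lemma 3:** *Suppose that in round $j$ the PS receives (1) for all $N$ in a finite set $\mathcal N^j$ of nonnegative integers. These sets may be random, but do not depend on the instance or on the PS. Let $\Lambda\ni0$ be a fixed finite set which, with probability at least $\pi$, contains every sum formed from at most one element of each of $\mathcal N^0,\dots,\mathcal N^{J-1}$. Then every server rule has worst-case error at least $2\pi\Delta\,\mathcal E(\Lambda)$ over noise-free instances.*

*Proof.* See Appendix C.

### C. Convergence Analysis

**Theorem 1:** *Assume (4) and $\sigma_L=\sigma_G=0$. For every $K$ and every $\alpha\in(0,1/L]$,*
$$\mathcal R_J(\alpha)\asymp\frac{L\Delta}{J^2\rho\,(\rho+\alpha LU)},\qquad \mathcal R_J^{\rm eq}(\alpha)\asymp\frac{L\Delta}{J^2(1+\alpha LU)}.$$

*Proof.* See Appendix D.

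Taking $\alpha=1/L$ gives the rates in the abstract. Solving them for $J$ gives the following.

**Corollary 1:** *Under the conditions of Theorem 1 with $\alpha=1/L$, the least $J\ge3$ at which error $\varepsilon L\Delta$ can be guaranteed is*
$$\Theta\Big(1+\frac1{(\varepsilon UD)^{1/3}}+\frac1{U\sqrt\varepsilon}\Big).$$
*With equal counts it is $\Theta(1+1/\sqrt{U\varepsilon})$.*

The stepsize condition of [1, Theorem 1] implies $\alpha\le1/(LU)$. We next treat this range with noise and heterogeneity.

**Theorem 2:** *Assume (4), let $\sigma_L,\sigma_G\ge0$, and put*
$$\Phi=\frac{L\Delta}{J^4\,U\log M}+\frac{L\Delta}{U^2J^2}+\min\Big\{L\Delta,\frac{\sigma_L^2}{BMUJ}\Big\}.$$
*For every $K$,*
$$c\,\Phi\le\inf_{0<\alpha\le1/(LU)}\mathcal R_J(\alpha)\le C\big(\Phi+\sigma_G^2e^{-cUJ}\big).$$

*Proof.* See Appendix E.

In the same stepsize range, Theorem 1 shows that equal counts force an error of at least $cL\Delta/J^2$. For long runs, we can remove condition (4) and identify the constant.

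**Theorem 3:** *Let $\sigma_L=\sigma_G=0$. For all fixed $M,U\ge2$, $K$ and $\alpha\in(0,1/L]$,*
$$\lim_{J\to\infty}J^2\,\mathcal R_J(\alpha)=\frac{L\Delta}{2\nu^2}.$$

*Proof.* See Appendix F.

By (2), (3) and Lemma 3 with $\mathcal N^j=\{1\}$, the optimal error after $n$ freely chosen gradient evaluations is $2L\Delta/(2n+1)^2$. Hence each plain gradient step of the fastest worker is asymptotically worth one step of an optimal method. Two workers suffice for this.

**Theorem 4:** *Let $M,U\ge2$, $J\ge1$, $\alpha\in(0,1/L]$ and $\delta\in(0,1]$. Suppose that an adversary who knows the instance may move each upload $\mathbf x$ of round $j$ by at most $\delta\|\mathbf x-\mathbf w^j\|$. Then, for every $K$, every server rule has worst-case error at least*
$$\frac{c\,L\Delta}{J^2\,\nu\log(2\nu/\delta)},$$
*even when $\sigma_L=\sigma_G=0$.*

*Proof.* See Appendix G.

*Remark:* Under (4) we have $\nu\asymp U$. Theorem 4 then limits the gain over the rate $L\Delta/(UJ^2)$ to $\mathcal O(\log(U/\delta))$. The need for high precision is therefore a property of the problem. ResEx uses large signed coefficients, and for Theorem 2 it also uses a very small stepsize and broadcasts of large norm. It shows that the lower bounds of Theorems 1–3 are attained, and we do not propose it for low-precision training.

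## V. An Example

A single additional update already produces the cubic phase. Consider the noise-free case with $\alpha=1/L$, and two workers whose counts are always $U$ and $U+1$. Let $1\le n<U$.

Following the faster worker for $n$ rounds stores the exponents $i(U+1)$ for $0\le i\le n$. They lie in $n+1$ residue classes. With $n$ Horner rounds, at least $n(n+1)/2$ exponents of size at least $nU/2$ become available. By (5) and Lemma 2(b),
$$\|\nabla F(\mathbf w^{2n})\|^2\le\frac{8L\Delta}{Un^3}.$$
If both counts equal $U$, Lemmas 2(a) and 3 show that every server has worst-case error at least
$$\frac{2L\Delta}{(U+1)(8n+5)^2}$$
after the same $2n$ rounds. The gain thus comes from the difference between the counts. STSyn produces such differences without any scheduling.

## VI. Conclusion

We determined what an arbitrary server can extract from STSyn workers on convex quadratics in exact arithmetic. Under (4), the optimization term is controlled by the number $\rho$ of residues modulo $U$ that the counts can generate. This gives a phase faster than $J^{-2}$, followed by full acceleration in the number of local updates.

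Several questions remain open. We have not determined the finite-horizon rate outside (4), or the noisy rate for $\alpha>1/(LU)$. We do not know whether Theorem 4 is tight, or whether a comparable gain is possible beyond quadratics.

## Appendix A: Proof of Lemma 1

Drop the round index. We have $U_m=Y_m(T)$, where the $Y_m$ are independent unit-rate Poisson processes and $T$ is the length of the round.

**Spread.** The Doob–Bernstein inequality states that
$$\Pr\Big(\sup_{s\le t}|Y_m(s)-s|\ge x\Big)\le2e^{-x^2/(2t+2x)}.$$
Take $t=U+x$, and suppose that no worker has such a deviation. Then all workers pass $U$ by time $t$, so $T\le U+x$. Every count, including the closing count $U$, differs from $T$ by less than $x$. Therefore, for all $M$ and $U$,
$$\Pr(W\ge2x\ \text{ or }\ T>U+x)\le2Me^{-x^2/(2U+4x)}.\tag{6}$$
Under (4), with $x=yD$ and $y\ge1$, the right side is at most $2M^{1-y/6}$. Integration gives $\mathbb EW\le CD$. Taking $y=24$ gives $W<48D$ and $T\le25U$, except with probability at most $2U^{-3}$.

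**Small counts.** A worker finishes $U$ updates by time $t$ with probability at most $t^U/U!$. Since $M\le e^U$,
$$\Pr(T<U/50)\le(e^2/50)^U.\tag{7}$$
On the complementary event, $U_m\ge Y_m(U/50)$. Hence $\mathbb Ee^{-U_m}\le a_1^U+a_2^U$, where $a_1=e^2/50$ and $a_2=e^{-(1-1/e)/50}$. As $U\ge2$ and $a_1^2+a_2^2<0.997$, this is at most $(a_1^2+a_2^2)^{U/2}\le e^{-cU}$.

**Distinct counts.** If $U<100$ or $D<40$, then $\rho\le U\le C$, and the last claim follows from $\hat\rho\ge1$. Assume otherwise. For integers $i\in[U/100,25U]$ and $l\in[0,D/20]$, the bound $i!\le e\sqrt i\,(i/e)^i$ gives
$$\Pr(Y_m(i)=i+l)\ge\frac{1}{e\sqrt i}\prod_{u=1}^l\Big(1+\frac ui\Big)^{-1}\ge\frac{e^{-l^2/i}}{e\sqrt i}\ge\frac{M^{-3/4}}{5e}.$$
The last step uses $l^2/i\le\frac14\log M$ and $i\le25M$. Thus $Y_m$ equals $i+l$ throughout $[i,i+1]$ with probability at least $M^{-3/4}/37$.

By independence and a union bound, every pair $(i,l)$ has such a worker, except with probability at most $50U^2e^{-M^{1/4}/37}\le CU^{-3}$. By (6) and (7), $i=\lfloor T\rfloor$ is in the stated range, again except with probability at most $CU^{-3}$.

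Call a round *good* if Algorithm 1 retains at least $D/20$ distinct counts from it. We have shown that a round is good with probability at least $1-CU^{-3}$.

**Residues.** Since $n\le U$, all collection rounds are good except with probability at most $CU^{-2}$. Condition on counts for which they are all good.

Each round then has at least $D/80$ distinct retained counts strictly on one side of $U$. If the coin selects that side, all the resulting offsets are new. In the first round either outcome of the coin works. The number of distinct offsets is therefore at least $(D/80)(1+X)$, where $X\sim\mathrm{Bin}(n-1,1/2)$.

We have $\rho/5\le nD\le2U$. All offsets thus lie in $[-96U,96U]$, and a residue class contains at most $193$ of them. Each exponent is congruent to its offset modulo $U$, so $\hat\rho\ge cD(1+X)$. Moreover,
$$\mathbb E(1+X)^{-2}\le2\,\mathbb E\frac1{(X+1)(X+2)}\le\frac8{n^2}.$$
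Using $\hat\rho\ge1$ on the exceptional event, we get $\mathbb E\hat\rho^{-2}\le C(nD)^{-2}+CU^{-2}\le C\rho^{-2}$. ∎

## Appendix B: Proof of Lemma 2

We use Descartes' rule of signs for real exponents. A nonzero combination of $r$ powers has at most $r-1$ positive zeros. If it has $r-1$ distinct ones, they are simple, and its $r$ coefficients are nonzero and alternate in sign. The next two steps are classical [17], [18] and are included for completeness.

**Duality.** Let $|\Lambda|=r$. Choose distinct $h_1,\dots,h_r\in(0,L)$, and put $z_i=1-\alpha h_i\in(0,1)$. By Descartes' rule there are unique $\ell_i\in\Pi(\Lambda)$ that equal $1$ at $z_i$ and $0$ at the other nodes. Define
$$\Gamma=\sum_i|\ell_i(1)|/\sqrt{h_i}.$$
The values $P(z_i)$ can be chosen freely, and $P(1)=\sum_i\ell_i(1)P(z_i)$. So the minimum of $\max_ih_iP(z_i)^2$ subject to $P(1)=1$ is $\Gamma^{-2}$.

Let $\tau$ be the supremum of $\Gamma^{-2}$ over all choices of nodes. For $h\in(0,L)$, the sets $\{P:P(1)=1,\ hP(1-\alpha h)^2\le\tau\}$ are closed and convex in an affine space of dimension $r-1$. Any $r$ of them have a nonempty compact intersection. By Helly's theorem they all intersect. Hence the minimum is attained, and
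$$\mathcal E(\Lambda)=\sup_{h_1,\dots,h_r}\Gamma^{-2}.\tag{8}$$

**Comparison.** We claim that raising the sorted exponents cannot increase $\mathcal E$. Starting from the largest, it suffices to raise one exponent $\lambda$ to $\lambda'$ without changing the order. Let $\ell_i$ and $\tilde\ell_i$ be the interpolating functions before and after the change.

Each has $r-1$ simple zeros in $(0,1)$ and no other positive zeros. Their top coefficients and their values at $1$ therefore share a sign $\varsigma$, determined by the number of nodes above $z_i$.

The difference $\tilde\ell_i-\ell_i$ is nonzero, has at most $r+1$ terms, and vanishes at all $r$ nodes. So its coefficients alternate, and it has no other positive zeros. Its coefficient at $\lambda'$ is that of $\tilde\ell_i$, and the two functions have equally many exponents above $\lambda'$. Its top coefficient, and hence its value at $1$, thus has sign $\varsigma$. It follows that $|\tilde\ell_i(1)|>|\ell_i(1)|$, and (8) proves the claim.

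**Part (a).** Raise the $i$th exponent to $(r+i)g$. The resulting functions are polynomials of degree at most $2r$ in $x=1-z^g$, where $z=1-\alpha h$. We have $h\ge x/(\alpha g)$, and $x$ ranges over $(0,\beta)$ with
$$\beta=1-(1-\alpha L)^g\ge\frac{\alpha Lg}{1+\alpha Lg}.$$
By (3), $\mathcal E(\Lambda)\ge\beta/[\alpha g(4r+1)^2]$, which gives (a).

**Part (b).** Keep only the $r$ given exponents, and lower them to $g,2g,\dots,rg$, where $g=S/r$. With $y=z^g$, take $P=yQ_{r-1}(1-y)$. We have $\alpha h\le g^{-1}\log(1/y)$ and $y^2\log(1/y)\le1-y$. By (2),
$$hP^2\le\frac1{\alpha g(2r-1)^2}\le\frac1{\alpha Sr}.$$

**Part (c).** For small enough $g\in(0,1]$, lower the exponents to $0,g,\dots,(r-1)g$. Take $P=Q_{r-1}(x/\beta)$, with $x=1-z^g$ and $\beta=1-(1-\alpha L)^g$. Now $x\ge\alpha gh$ and $\beta\le2g\alpha L$. By (2), $hP^2\le2L/(2r-1)^2\le2L/r^2$. ∎

## Appendix C: Proof of Lemma 3

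**Instance.** Let $r=|\Lambda|$, and fix nodes as in (8). The numbers $p_i=|\ell_i(1)|/(\Gamma\sqrt{h_i})$ are positive and sum to one. If $P\in\Pi(\Lambda)$ and $P(1)=1$, then $1\le\Gamma\sum_ip_i\sqrt{h_i}\,|P(z_i)|$. By the Cauchy–Schwarz inequality,
$$\sum_ip_ih_iP(z_i)^2\ge\Gamma^{-2}.\tag{9}$$

Split $\mathbb R^{rd}$ into $r$ blocks of size $d$. Let $\mathbf H_0$ equal $h_i\mathbf I$ on block $i$, and put $\mathbf A_0=\mathbf I-\alpha\mathbf H_0$. Fix $\mathbf a$ whose blocks satisfy $\|\mathbf a_i\|^2=2\Delta p_i/h_i$. For a Haar-distributed orthogonal matrix $\mathbf Z$, give every worker the loss with
$$\mathbf H=\mathbf Z\mathbf H_0\mathbf Z^\top,\qquad\mathbf w^*=\mathbf Z\mathbf a.$$
The initial gap is $\Delta$. Condition on the randomness of the PS, and on sets $\mathcal N^j$ all of whose sums lie in $\Lambda$.

**New directions are random.** Reveal $\mathbf Z$ gradually. In round $j$, first reveal $\mathbf v^j=\mathbf Z^\top\mathbf w^j$. Then reveal the uploads, which are the images under $\mathbf Z$ of
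$$\mathbf a+\mathbf A_0^N(\mathbf v^j-\mathbf a),\qquad N\in\mathcal N^j.\tag{10}$$
At the end, reveal $\mathbf v^J$. Let $\mathcal V_j$ be the span of $\mathbf v^0,\dots,\mathbf v^{j-1}$ and of the vectors (10) from rounds before $j$.

If a uniformly random isometry is conditioned on its value, or that of its inverse, at one vector, it remains uniform between the orthogonal complements. Each vector queried above is determined by the history. By induction, given the history before round $j$, the map $\mathbf Z:\mathcal V_j^\perp\to(\mathbf Z\mathcal V_j)^\perp$ is uniform. So the component of $\mathbf v^j$ in $\mathcal V_j^\perp$ is either zero or uniformly directed.

If it is nonzero, rescale it to an independent chi-distributed length with $\dim\mathcal V_j^\perp$ degrees of freedom, and add an independent standard Gaussian on $\mathcal V_j$. If it is zero, draw a fresh standard Gaussian. The resulting vector $\mathbf g^j$ is standard Gaussian conditionally on the past. Thus $\mathbf g^0,\dots,\mathbf g^J$ are independent standard Gaussians, and
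$$\mathbf v^j\in\mathcal V_j+\mathbb R\mathbf g^j.$$

**Form of the output.** Let $\mathcal G_i$ be the span of the $i$th blocks of $\mathbf g^0,\dots,\mathbf g^J$. The space $\mathcal G=\bigoplus_i\mathcal G_i$ contains these vectors and is invariant under $\mathbf A_0$.

Consider the vectors $(\mathbf I-P(\mathbf A_0))\mathbf a+\mathbf g$, where $\mathbf g\in\mathcal G$, $P(1)=1$, and each exponent of $P$ is a possibly empty sum of at most one element from each of $\mathcal N^0,\dots,\mathcal N^{j-1}$. They form a linear space. This space contains $\mathcal V_j$ and $\mathbf v^j$ by induction, because (10) replaces $P$ by $z^NP$ and $\mathbf g$ by $\mathbf A_0^N\mathbf g$.

Hence, for some $P\in\Pi(\Lambda)$ with $P(1)=1$,
$$\|\nabla F(\mathbf w^J)\|^2=\|\mathbf H_0(\mathbf v^J-\mathbf a)\|^2\ge\sum_ih_i^2P(z_i)^2\operatorname{dist}(\mathbf a_i,\mathcal G_i)^2\ge2\Delta\Gamma^{-2}(1-\eta).$$
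Here $\eta=\max_i\|\operatorname{proj}_{\mathcal G_i}\mathbf a_i\|^2/\|\mathbf a_i\|^2$, and the last step uses (9).

Each $\mathcal G_i$ has a rotation-invariant law and dimension at most $J+1$, so $\mathbb E\eta\le r(J+1)/d$. For $d>r(J+1)$, removing the conditioning shows that some fixed $\mathbf Z$ has expected error at least $2\pi\Delta\Gamma^{-2}(1-r(J+1)/d)$. Let $d\to\infty$ and apply (8). ∎

## Appendix D: Proof of Theorem 1

**Upper bounds.** The set $\hat\Lambda$ has $\hat\rho(k+1)$ elements, and at least $\hat\rho k/2$ of them are at least $kU/2$. Lemma 2(b) gives $\mathcal E(\hat\Lambda)\le4/(\alpha Uk^2\hat\rho)$.

If $\alpha L>1/2$, this is at most $8L/(k\hat\rho)^2$, because $\hat\rho\le U$. If $\alpha L\le1/2$, the same bound follows from Lemma 2(c). Thus
$$\mathcal E(\hat\Lambda)\le\frac{8L}{k^2}\min\Big\{\frac1{\hat\rho^2},\frac1{\alpha LU\hat\rho}\Big\}.$$
Lemma 1 gives $\mathbb E\hat\rho^{-2}\le C\rho^{-2}$, and hence $\mathbb E\hat\rho^{-1}\le C\rho^{-1}$. Together with (5) and $k\ge J/5$, this bounds $\mathcal R_J(\alpha)$ as claimed. For equal counts, the same argument applies with $\hat\rho=1$.

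**Lower bounds.** By Lemma 1 and Markov's inequality, $\sum_jW^j\le G:=CJD$ with probability at least $1/2$. On this event, a sum of counts from $i$ distinct rounds lies within $G$ of $iU$.

Let $\Lambda$ consist of the nonnegative integers within $G$ of $\{0,U,\dots,JU\}$. For an absolute constant $C_1$,
$$|\Lambda|\le\min\{(J+1)(2G+1),\ JU+G+1\}\le C_1J\rho,\qquad\max\Lambda\le C_1JU.$$
Apply Lemma 3, and then Lemma 2(a) with $r=\lceil C_1J\rho\rceil$ and $g=U/\rho$. This gives
$$\mathcal R_J(\alpha)\ge\frac{cL\Delta}{(1+\alpha LU/\rho)J^2\rho^2},$$
as required. For equal counts, take $\Lambda=\{0,U,\dots,JU\}$, $r=J+1$ and $g=U$. ∎

## Appendix E: Proof of Theorem 2

The first two terms of $\Phi$ sum to $\Theta(L\Delta/(J\rho)^2)$.

**Lower bound.** Noise-free instances are admissible and $\alpha LU\le1\le\rho$, so Theorem 1 gives the bound $cL\Delta/(J\rho)^2$.

For the last term, assume $\sigma_L>0$. Let $F_m(w)=Lw^2/2-\theta w$, with Gaussian gradient noise of variance $\sigma_L^2$, where
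$$\theta=\pm\beta,\qquad\beta^2=\min\{L\Delta,\ \sigma_L^2/(4BM\nu J)\}.$$
Give the PS all counts and all noisy observations of $\theta$ used in completed updates. It can simulate the uploads from these. The expected number of observations is at most $BM\nu J$, so the Kullback–Leibler divergence between the two hypotheses is at most $2\beta^2BM\nu J/\sigma_L^2\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. Under one hypothesis, $\theta w^J\le0$ therefore has probability at least $1/4$, and the error is at least $\beta^2/4$. Finally, $\nu\le U+\mathbb EW^j\le CU$.

**Upper bound.** If $\sigma_L^2/(BMUJ)\ge L\Delta$, output $\mathbf 0$. Otherwise use the following three steps, which take $k+n+k\le J$ rounds. Limits are taken with the other scalar parameters fixed, and are uniform over instances.

*Step 1: estimating $\mathbf b$.* Broadcast $\mathbf 0$ for $k$ rounds. An upload of worker $m$ with count $N$ is
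$$\alpha\sum_{u=0}^{N-1}\mathbf A^{N-1-u}(\mathbf b_m-\boldsymbol\zeta_u),\tag{11}$$
where the $\boldsymbol\zeta_u$ are the mini-batch noises.

Let $n_m$ be the total count of worker $m$, and let $c_1$ be the constant in the second bound of Lemma 1. If $n_m\ge c_1Uk/2$, let $\hat{\mathbf b}_m$ be the sum of its uploads divided by $\alpha n_m$. Otherwise put $\hat{\mathbf b}_m=\mathbf 0$. The second case has probability at most $e^{-c_1Uk/2}$, by Markov's inequality for $e^{-n_m}$. Put $\hat{\mathbf b}=\frac1M\sum_m\hat{\mathbf b}_m$.

The mean squared error of $\hat{\mathbf b}$ has three sources:

- Given the counts, the noise terms are orthogonal martingale differences, and $\|\mathbf A\|\le1$. They contribute at most $C\sigma_L^2/(BMUJ)$.
- Discarded workers contribute at most $C(L\Delta+\sigma_G^2)e^{-cUJ}$, since $\|\mathbf b_m\|^2\le4L\Delta+2\sigma_G^2$.
- The difference between $\mathbf A^u\mathbf b_m$ and $\mathbf b_m$ contributes $o(1)$ as $\alpha\to0$, since $\|\mathbf A^u-\mathbf I\|\le u\alpha L$ and $\mathbb En_m^2<\infty$ by (6).

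Therefore
$$\mathbb E\|\hat{\mathbf b}-\mathbf b\|^2\le\frac{C\sigma_L^2}{BMUJ}+C(L\Delta+\sigma_G^2)e^{-cUJ}+o(1).\tag{12}$$

*Step 2: choosing the polynomial.* Assume a power oracle, and run Algorithm 1 on $\mathbf v=\hat{\mathbf b}$. With $r=|\hat\Lambda|$, let
$$q(h)=\frac{1-Q_r(h/L)}h,$$
a polynomial of degree $r-1$.

The matrix $\big[\binom\lambda l\big]$, indexed by $\lambda\in\hat\Lambda$ and $0\le l<r$, is invertible, since it is a Vandermonde matrix up to a triangular change of basis. So for each $l<r$, some combination of the functions $(1-x)^\lambda$ equals $x^l+\mathcal O(x^r)$. Substitute $x=\alpha h$ and divide by $\alpha^l$. Combining these functions gives $P_\alpha\in\Pi(\hat\Lambda)$ with $P_\alpha(1-\alpha h)\to q(h)$ uniformly on $[0,L]$ as $\alpha\to0$.

Only finitely many sets $\hat\Lambda$ can occur. Hence the output $P_\alpha(\mathbf A)\hat{\mathbf b}$ differs from $q(\mathbf H)\hat{\mathbf b}$ by $o(1)$ in mean square. Now
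$$\nabla F\big(q(\mathbf H)\hat{\mathbf b}\big)=-Q_r(\mathbf H/L)\mathbf b+\big(\mathbf I-Q_r(\mathbf H/L)\big)(\hat{\mathbf b}-\mathbf b).$$
By (2), its squared norm is at most $4L\Delta/(2r+1)^2+8\|\hat{\mathbf b}-\mathbf b\|^2$. Use $r=\hat\rho(k+1)$, Lemma 1, (12) and $e^{-cUJ}\le C(UJ)^{-2}$. The expected error is then at most $C(\Phi+\sigma_G^2e^{-cUJ})+o(1)$. Fix $\alpha\le1/(LU)$ so small that the last term is at most $\Phi$.

*Step 3: realizing the oracle.* To submit $\mathbf y$, broadcast $\gamma\mathbf y$ for a large scalar $\gamma$, and divide the uploads by $\gamma$. The result is $\mathbf A^N\mathbf y$ plus $\gamma^{-1}$ times an expression of the form (11).

Only counts $N\le49U$ are used, and Assumption 1 holds at every point. The extra term thus has root mean square at most $49U\alpha(\|\mathbf b_m\|+\sigma_L)/\gamma$. For fixed $\alpha$, Algorithm 1 performs boundedly many linear operations, with coefficients from a finite set. The resulting change in its output tends to zero in mean square as $\gamma\to\infty$. Choose $\gamma$ so that its mean squared effect on the gradient is at most $\Phi$. ∎

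## Appendix F: Proof of Theorem 3

Let $s_j$ be the sum of the largest counts of the first $j$ rounds. Its increments are i.i.d. with mean $\nu$, and have exponential tails by (6). Fix $\varepsilon\in(0,\nu)$.

**Lower bound.** With probability tending to one, $s_J\le r:=\lceil(\nu+\varepsilon)J\rceil$. By (3), $\mathcal E(\{0,\dots,r\})\ge L/(2r+1)^2$. Lemma 3 gives
$$\liminf J^2\mathcal R_J(\alpha)\ge\frac{L\Delta}{2(\nu+\varepsilon)^2}.$$

**Upper bound.** Modify Algorithm 1 as follows. Take $k=\lceil J^{3/4}\rceil$ and $n=J-k$. During collection, always submit the vector of largest exponent, and store every upload. Round $j$ then stores the exponents $s_j+N$. Allow all stored exponents in the Horner phase.

There is $p>0$, depending only on $M,K,U$, such that each prescribed residue modulo $U$ occurs among the positive counts of a round with probability at least $p$. Indeed, the closing worker gives residue $0$. If $K<M$, a slow worker can have any count in $\{1,\dots,U-1\}$. If $K=M$, a fast worker can have any count above $U$.

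Put $l=\lceil J^{1/4}\rceil$. The following events hold together with probability $1-o(J^{-2})$:

1. Every $l$ consecutive collection rounds store exponents in all residue classes. This fails with probability at most $JU(1-p)^l$.
2. Every count is at most $k/(l+1)$, by (6).
3. $s_n-s_l\ge(\nu-\varepsilon)J$, by a Chernoff bound.

Assume these events. Let $\lambda\in[s_l,s_n]$ be an integer, and let $j\le n$ be the largest index with $s_j\le\lambda$. One of the rounds $j-l,\dots,j-1$ stored an exponent $s\equiv\lambda\pmod U$, with $s_{j-l}<s\le s_j$. By the second event, $0\le\lambda-s\le k$. So $\lambda=s+iU$ for some $0\le i\le k$.

All integer exponents in $[s_l,s_n]$ are therefore available. Whenever they are, the PS takes
$$P(z)=z^{s_l}\,Q_{s_n-s_l}\Big(\frac{1-z}{\alpha L}\Big).$$
By (2) and (5), the error is then at most $2L\Delta/(2(s_n-s_l)+1)^2$. Otherwise the PS outputs $\mathbf 0$. The error never exceeds $2L\Delta$, so
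$$\limsup J^2\mathcal R_J(\alpha)\le\frac{L\Delta}{2(\nu-\varepsilon)^2}.$$
Let $\varepsilon\to0$. ∎

## Appendix G: Proof of Theorem 4

We use the following result [19], [20, Theorem 3.3]. For positive integers $u$ and $l$, some polynomial of degree at most $l$ approximates $z^u$ on $[-1,1]$ with error at most $2e^{-l^2/(2u)}$.

For $N\ge1$, put $\kappa(N)=\sqrt{2N\log(2N/\delta)}\ge1$. Approximate each term of $\phi_N(z)=\sum_{u<N}z^u$ within $\delta/N$. This gives a polynomial $\tilde\phi_N$ of degree at most $\lceil\kappa(N)\rceil$, with $|\tilde\phi_N-\phi_N|\le\delta$ on $[0,1]$.

The polynomial $P_N=1-(1-z)\tilde\phi_N$ has degree at most $3\kappa(N)$ and satisfies $P_N(1)=1$. On $[0,1]$,
$$|P_N(z)-z^N|\le\delta(1-z)\le\delta(1-z^N).$$
The adversary may therefore replace (1) by $\mathbf w^*+P_N(\mathbf A)(\mathbf w^j-\mathbf w^*)$.

This vector is a fixed affine combination of exact uploads with counts $0,\dots,\lfloor3\kappa(N)\rfloor$. So the PS can be simulated in the setting of Lemma 3, with
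$$\mathcal N^j=\big\{0,\dots,\lfloor3\kappa(\textstyle\max_mU_m^j)\rfloor\big\}.$$
Its knowledge of the original counts is harmless, since they can be conditioned on together with the sets $\mathcal N^j$ in Appendix C.

The function $\kappa$ is increasing and concave on $[1,\infty)$, being the geometric mean of two positive increasing concave functions. By the inequalities of Jensen and Markov, all sums from these sets are at most $6J\kappa(\nu)$ with probability at least $1/2$. Lemma 3 and (3) then give an error of at least
$$\frac{L\Delta}{(12J\kappa(\nu)+1)^2}\ge\frac{c\,L\Delta}{J^2\,\nu\log(2\nu/\delta)}.\qquad∎$$
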